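# Lepski's method with the best leading constant for every $\ell_p$ loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** Birgé (2001) proved that Lepski's method selects, among nested projection estimators in Gaussian white noise, one whose quadratic risk is within a constant factor of the best. We remove his growth and summability assumptions, extend his theorem to all $\ell_p$ losses on the coefficients, and make it sharp. Let $r$ be the best risk in units of the noise. For every finite $p$, a suitable version of the method has leading constant one. Its remainder is of order $r^{1-1/p}$ if $p$ is an even integer and $r(\log r)^{-p/2}$ otherwise, and no selection rule does uniformly better. For $p=\infty$ the constant one cannot be reached: for infinite families satisfying Birgé's growth condition, the best constant is $1+1/\tau=1.4659\ldots$, where $e^{\tau-1}=1+\tau$. For $p=2$ we also sharpen Kneip's remainder $\sqrt r$ to a signal-dependent one.

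*AMS subject classifications:* Primary 62G05; secondary 62G20, 62C20.
*Keywords and phrases:* Lepski's method, Mallows' $C_p$, oracle inequalities, $\ell_p$ loss, optimal constants.

## 1 Introduction

This paper has three goals. The first is to free the oracle inequality of Birgé (2001) from its side conditions. The second is to carry it from the quadratic loss to all $\ell_p$ losses. The third is to determine, for each of these losses, how close a selected estimator can come to the best one.

We observe
$$dY_\varepsilon(t)=s(t)\,dt+\varepsilon\,dW(t),\qquad 0\le t\le 1,\tag{1.1}$$
where $s\in\mathbb L_2([0,1])$ is unknown and $\varepsilon>0$ is known. We are given the projection estimators $\hat s_m$ on nested spaces $S_m$ of dimensions $D_m$. Theorem 4.1 of Birgé (2001) states that a variant of the rule of Lepskii (1991) produces an index $\hat J$ such that
$$\mathbb E\|\hat s_{\hat J}-s\|^2\le C\inf_m\mathbb E\|\hat s_m-s\|^2 .\tag{1.2}$$
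It requires $D_{m+1}/D_m$ to be bounded, and the thresholds to be large enough for a series of deviation probabilities to converge.

More is known for the quadratic loss. Write $\varepsilon^2r$ for the infimum in (1.2). Mallows' $C_p$ is asymptotically efficient (Shibata, 1981), and Kneip (1994) bounds its risk by $\varepsilon^2(r+C\sqrt r)$. Cavalier, Golubev, Picard and Tsybakov (2002) give asymptotically exact inequalities for inverse problems, and Spokoiny and Willrich (2019) calibrate Lepski's thresholds for weighted quadratic losses. If convex combinations are allowed, the risk $\varepsilon^2(r+C)$ is attainable (Bellec and Yang, 2020). Like Birgé, we are concerned with selection.

A main attraction of Lepski's method is that it applies to other losses, but there the available inequalities are less precise. The general rule of Goldenshluger and Lepski (2013) loses a constant factor. Goldenshluger (2009) obtains the factor 3 for selection among fixed vectors in $\ell_p$. The work closest to ours is that of Lacour, Massart and Rivoirard (2025), who study weighted $\ell_p$ losses in the sequence model. Their models and noise are more general than ours, and their inequalities hold up to factors depending on $p$. For $p\ne2$, such a factor is unavoidable for rules that compare the distance between two estimators with a threshold (Proposition 7.1).

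We show that this factor disappears for every finite $p$ once the distance is replaced by a nearly unbiased estimate of the bias. For the unweighted $\ell_p$ loss, raised to the power $p$ when $p<\infty$, and with $r$ the normalized optimal risk, our bounds are as follows.

| Loss | Normalized risk of the selected estimator |
|---|---|
| $p=2,4,6,\dots$ | $r+Cr^{1-1/p}$ |
| any other $p\in(0,\infty)$ | $r+Cr\,[\log(e+r)]^{-p/2}$ |
| $p=\infty$ | $(1.4659\ldots)\,r+C$ |

These bounds hold for every nested family. The first two remainders are of optimal order for every infinite family. The last constant is optimal whenever $\log D_{m+1}/\log D_m\to1$. For $p=2$ the first line is Kneip's bound, which Theorem 4.2 refines. To our knowledge, the bounds for $p\neq2$ and their optimality are new.

Several ingredients are borrowed. The special role of even integers, the unbiased estimation of a trigonometric approximation of $|x|^p$, and the use of priors with matching moments come from the work of Lepski, Nemirovski and Spokoiny (1999) on estimating norms; see also Cai and Low (2011) and Collier, Comminges and Tsybakov (2020). Our slicing argument is close to that of Bellec and Yang (2020). The randomization used for $p=\infty$ is modelled on the solution of the ski rental problem by Karlin, Manasse, McGeoch and Owicki (1994).

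## 2 Preliminary considerations

### 2.1 The framework

Let $\mathcal M$ be $\{1,2,\dots\}$ or an initial segment of it, and let $1\le D_1<D_2<\cdots$ be arbitrary integers. Let $(\varphi_j)_{j\ge1}$ be an orthonormal basis whose first $D_m$ elements span $S_m$. Put
$$\theta_j=\varepsilon^{-1}\langle s,\varphi_j\rangle,\qquad y_j=\varepsilon^{-1}\int\varphi_j\,dY_\varepsilon=\theta_j+Z_j .$$
The $Z_j$ are independent copies of a standard normal variable $Z$, and $\hat s_m=\varepsilon\sum_{j\le D_m}y_j\varphi_j$. A *selection rule* is an $\mathcal M$-valued function of the observation and, possibly, of an independent randomization.

Our losses are defined through the coefficients:
$$\|f\|_p^p=\sum_{j\ge1}w_j|\langle f,\varphi_j\rangle|^p\quad(0<p<\infty),\qquad \|f\|_\infty=\sup_j|\langle f,\varphi_j\rangle| .$$
The weights satisfy $\Gamma^{-1}j^a\le w_j\le\Gamma j^a$ for some $a\ge0$ and $\Gamma\ge1$. Birgé's loss corresponds to $p=2$ and $w_j\equiv1$. With a wavelet basis one obtains the sequence norm of the Besov space $B^\sigma_{p,p}$, where $\sigma=(1+a)/p-1/2$. We assume $\|s\|_p<\infty$, since otherwise all risks are infinite.

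The letters $c$ and $C$ denote positive constants depending only on $p$, $a$, $\Gamma$ and the tuning parameter $\gamma$ introduced below. They never depend on $s$, $\varepsilon$ or $(D_m)$.

### 2.2 Risks of the projection estimators

For $p<\infty$, set
$$\mu=\mathbb E|Z|^p,\qquad V_m=\sum_{j\le D_m}w_j,\qquad B_m=\sum_{j>D_m}w_j|\theta_j|^p .$$
The normalized loss and risk of $\hat s_m$ are
$$L_m=\varepsilon^{-p}\|\hat s_m-s\|_p^p=\sum_{j\le D_m}w_j|Z_j|^p+B_m,\qquad R_m=\mathbb EL_m=\mu V_m+B_m .$$
For $p=\infty$, set instead $B_m=\sup_{j>D_m}|\theta_j|$ and $Z_n^*=\max_{j\le n}|Z_j|$, so that
$$L_m=\varepsilon^{-1}\|\hat s_m-s\|_\infty=Z^*_{D_m}\vee B_m,\qquad R_m=\mathbb EL_m .$$
In both cases $r=\inf_mR_m$, and $r\ge c$ because $D_1\ge1$.

### 2.3 Estimating the bias

Let $p<\infty$, and let $H_i$ be the Hermite polynomials, normalized so that $\mathbb EH_i(\theta+Z)=\theta^i$. If $p$ is an even integer, we estimate $|\theta_j|^p$ by $\psi_j(y_j)$ with $\psi_j=H_p$.

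Otherwise, let $l=\lfloor p/2\rfloor$. By a change of variable, there is $c_p\neq0$ such that
$$|x|^p=c_p\int_0^\infty\Big[\cos(tx)-\sum_{i=0}^l\frac{(-1)^i(tx)^{2i}}{(2i)!}\Big]\frac{dt}{t^{1+p}} .\tag{2.3}$$
Indeed, the integral converges since $2l<p<2l+2$, and its integrand has constant sign. Define
$$F(t,y)=e^{t^2/2}\cos(ty),\qquad P(t,y)=\sum_{i=0}^l\frac{(-1)^it^{2i}H_{2i}(y)}{(2i)!},\qquad T_j=\big(1+\tfrac12\log j\big)^{1/2},$$
and
$$\psi_j(y)=c_p\int_0^\infty\big[F(t,y)\mathbb 1_{\{t\le T_j\}}-P(t,y)\big]\frac{dt}{t^{1+p}} .$$
The next lemma is proved in the Appendix.

**Lemma 2.1** *For all $j\ge1$ and $\nu\ge2$,*
$$\big|\mathbb E\psi_j(y_j)-|\theta_j|^p\big|\le\delta_j,\qquad \big(\mathbb E|\psi_j(y_j)-\mathbb E\psi_j(y_j)|^\nu\big)^{1/\nu}\le C(p,\nu)\,v_j .$$
*If $p$ is an even integer, $\delta_j=0$ and $v_j=(1+|\theta_j|)^{p-1}$. Otherwise $\delta_j=C(1+\log j)^{-p/2}$ and $v_j=(1+|\theta_j|)^q+j^{1/4}$, where $q=l+p/2<p$.*

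### 2.4 Heuristics for the supremum loss

Put $\lambda(n)=\sqrt{2\log n}$ and $\Lambda_m=\lambda(D_m)$. One coefficient among $n$ can be raised by almost $\lambda(n)$ without being detected. The data therefore provide only an approximate lower bound $\hat u$ for $r$. If in fact $r\approx x\hat u$ and we choose $m$ with $\Lambda_m\approx t\hat u$, the loss is at worst about $\hat uF_x(t)$, where
$$F_x(t)=t\,\mathbb 1_{\{t\ge x\}}+(1+x)\mathbb 1_{\{t<x\}} .$$
Since $x$ is unknown, it pays to draw $t$ at random.

Let $\tau=2.1461\ldots$ be the root of $e^{\tau-1}=1+\tau$ in $(1,\infty)$, and let
$$A_*=1+1/\tau=1.4659\ldots$$
Then $A_*e^{1-t}$ is a probability density on $[1,\tau]$. If $U$ has this density, then
$$\mathbb EF_x(U)\le A_*(1\vee x)\qquad\text{for all }x\ge0 .\tag{2.4}$$
To check this, note that on $(1,\tau)$ the left side has derivative $\mathbb P[U<x]+A_*e^{1-x}=A_*$, and that it equals $1+\tau=A_*\tau$ at $x=\tau$. It is therefore $A_*x$ on $[1,\tau]$. It is constant on $[0,1]$, and it equals $1+x\le A_*x$ for $x\geq\tau$.

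## 3 Construction of the estimators

**Definition 3.1** *Let $p<\infty$ and $\gamma>0$. Let the numbers $K_{m,k}$, $k<m$, satisfy $0\le K_{m,k}\le\kappa(V_m)$, where $\kappa:[0,\infty)\to[0,\infty)$ is concave and nondecreasing. We set*
$$\hat J=\min\Big\{k\in\mathcal M\ \Big|\ \sum_{D_k<j\le D_m}w_j\psi_j(y_j)\le\gamma\mu(V_m-V_k)+K_{m,k}\ \text{ for all }m>k\Big\}.$$

When $p=2$ and $w_j\equiv1$, we have $\psi_j(y)=y^2-1$, and the condition reads
$$\|\hat s_m-\hat s_k\|^2\le\varepsilon^2\big[(1+\gamma)(D_m-D_k)+K_{m,k}\big].$$
This is Birgé's rule, our $K_{m,k}$ being twice his.

**Definition 3.2** *Let $p=\infty$, and let $U$ be as in (2.4) and independent of the data. With $\sup\emptyset=-\infty$, we set*
$$\hat u=\min_{k\in\mathcal M}\Big\{\Lambda_k\vee\sup_{m>k}\big(\varepsilon^{-1}\|\hat s_m-\hat s_k\|_\infty-\Lambda_m\big)\Big\},\qquad \hat J=\max\{m\in\mathcal M\mid\Lambda_m\le U\hat u\}.$$

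The statistic $\hat u$ is of the kind used by Goldenshluger and Lepski (2013). Sections 5.1 and 6.1 show that both indices exist almost surely. Section 6.2 shows that the external randomization can be avoided.

## 4 The performance of the estimators

For $p<\infty$, define
$$\rho(x)=\begin{cases}x^{1-1/(p(1+a))}&\text{if $p$ is an even integer},\\[2pt] x\,[\log(e+x)]^{-p/2}&\text{otherwise.}\end{cases}$$

**Theorem 4.1** *Let $0<p<\infty$. For every nested family, every $s$ and every $\varepsilon$, the index of Definition 3.1 satisfies*
$$\mathbb EL_{\hat J}\le(\gamma\vee\gamma^{-1})\,r+C\,[\rho(r)+\kappa(r)] .$$
*In particular, the choice $\gamma=1$, $K_{m,k}=0$ gives*
$$\mathbb E\|\hat s_{\hat J}-s\|_p^p\le\inf_m\mathbb E\|\hat s_m-s\|_p^p+C\varepsilon^p\rho(r).\tag{4.5}$$

Taking $p=2$, $w_j\equiv1$ and $\kappa$ linear recovers Theorem 4.1 of Birgé (2001). Of his conditions on the nonnegative numbers $K_{m,k}$, only the upper bound (4.18) remains. His conditions (3.11), (3.12) and (4.17), and the bound on $D_{m+1}/D_m$, are not needed. Taking $\kappa(x)=o(x)$ recovers his Corollary 6.1.

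If $s$ belongs to none of the $S_m$, then $r\to\infty$ as $\varepsilon\to0$. Hence (4.5) gives asymptotic efficiency for every finite $p$.

For even $p$ the remainder can be localized. Let $J$ be the smallest minimizer of $\gamma\mu V_m+B_m$, and put
$$I_m=\{j\mid D_m\wedge D_J<j\le D_m\vee D_J\},$$
$$g_m=(\gamma\mu V_m+B_m)-(\gamma\mu V_J+B_J)\ge0,\qquad x_m^2=\sum_{j\in I_m}w_j^2v_j^2 .$$

**Theorem 4.2** *Let $p$ be an even integer, $\gamma=1$ and $K_{m,k}=0$. With $b=p(1+a)-1$, let*
$$\omega=\sup_{m\ne J}\frac{x_m^{1+b}}{(x_m+g_m)^b},\tag{4.6}$$
*or $\omega=0$ if there is only one model. Then $\omega\le C\rho(r)$ and*
$$\mathbb EL_{\hat J}\le\mathbb E\Big[\inf_mL_m\Big]+C\omega .$$

In Birgé's setting, write $d_m=|D_m-D_J|$. Then $b=1$ and $d_m\le x_m^2\le4d_m+2g_m$, so that
$$\mathbb EL_{\hat J}\le\mathbb E\Big[\inf_mL_m\Big]+C\Big(1\vee\sup_{m\ne J}\frac{d_m}{\sqrt{d_m}+R_m-r}\Big).$$
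This remainder never exceeds Kneip's in order, and it can be much smaller. For example, let $D_m=m$ and $\langle s,\varphi_j\rangle=j^{-\sigma}$ with $\sigma>1/2$, and put $n=\varepsilon^{-1/\sigma}\geq1$. Up to constants depending on $\sigma$, we have $r\asymp n$ and, for $d_m\ge2$,
$$R_m-r=\sum_{j\in I_m}\big|(n/j)^{2\sigma}-1\big|\gtrsim d_m(1\wedge d_m/n).$$
The remainder is then $O(r^{1/3})$.

**Theorem 4.3** *For every nested family, every $s$ and every $\varepsilon$, the index of Definition 3.2 satisfies, with a universal constant $C$,*
$$\mathbb E\|\hat s_{\hat J}-s\|_\infty\le A_*\inf_m\mathbb E\|\hat s_m-s\|_\infty+C\varepsilon .$$

Section 7 shows that neither $\rho$ in (4.5) nor $A_*$ can be improved.

## 5 Proof of Theorems 4.1 and 4.2

### 5.1 Basic inequality

Set
$$X_m=\Big|\sum_{j\in I_m}w_j\big(\psi_j(y_j)-\mathbb E\psi_j(y_j)\big)\Big|+\Big|\sum_{j\in I_m}w_j(|Z_j|^p-\mu)\Big|,\qquad \Delta_m=\sum_{j\in I_m}w_j\delta_j,$$
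$$\bar X_m=X_m+\Delta_m,\qquad \Omega=\sup_m(3\bar X_m-g_m).$$
Taking $m=J$ shows that $\Omega\ge0$. In Sections 5.2 and 5.3 we prove that
$$\mathbb E\Omega\le C\rho(r).\tag{5.7}$$
In particular, $\Omega$ is finite almost surely.

Consider the criterion $G_m=\sum_{j\le D_m}w_j(\gamma\mu-\psi_j(y_j))$. The condition on $k$ in Definition 3.1 says that $G_k\le G_m+K_{m,k}$ for all $m>k$. By Lemma 2.1,
$$G_m-G_J\ge g_m-\bar X_m\ge(2g_m-\Omega)/3 .\tag{5.8}$$
If $\mathcal M$ is infinite, the right side tends to infinity with $m$. So $G_m$ always has a smallest minimizer $\hat m$. This index satisfies the condition of Definition 3.1. Hence $\hat J$ exists, $\hat J\le\hat m$, and
$$G_{\hat J}\le G_{\hat m}+\eta\le G_J+\eta,\qquad\text{where }\eta=\kappa(V_{\hat m}).$$
By (5.8), $g_{\hat J}\le\bar X_{\hat J}+\eta$, and therefore
$$g_{\hat J}+\bar X_{\hat J}\le3\bar X_{\hat J}-g_{\hat J}+2\eta\le\Omega+2\eta .$$

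Since $\gamma\mu V_J+B_J\le(1\vee\gamma)r$, we have for every $m$
$$R_m\le(\gamma\vee\gamma^{-1})r+(1\vee\gamma^{-1})g_m .$$
Moreover $L_m\le R_m+(L_J-R_J)+X_m$, and $L_J-R_J$ is centered. Taking $m=\hat J$ and integrating gives
$$\mathbb EL_{\hat J}\le(\gamma\vee\gamma^{-1})r+(1\vee\gamma^{-1})(\mathbb E\Omega+2\mathbb E\eta).\tag{5.9}$$

### 5.2 Control of the fluctuations

Let $\beta=1-1/p$ if $p$ is an even integer, and $\beta=(3/4)\vee(q/p)$ otherwise. Then $1/2\le\beta<1$. Put
$$\alpha=\frac{a+\beta}{1+a},\qquad b=\frac{\alpha}{1-\alpha}\ge1,$$
and define $\omega$ by (4.6) with this $b$. For even $p$, this is the $b$ of Theorem 4.2, and $r^\alpha=\rho(r)$. In all cases $r^\alpha\le C\rho(r)$.

For independent centered variables $\xi_i$ and $\nu\ge2$, the inequalities of Doob, Marcinkiewicz–Zygmund and Minkowski give
$$\Big(\mathbb E\max_{k\le n}\Big|\sum_{i\le k}\xi_i\Big|^\nu\Big)^{1/\nu}\le C(\nu)\Big(\sum_{i\le n}(\mathbb E|\xi_i|^\nu)^{2/\nu}\Big)^{1/2}.$$
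The sets $I_m$ increase as $m$ moves away from $J$ in either direction. We apply this inequality on each side of $J$ with $\nu=2b+1$. Using Lemma 2.1 and $v_j\ge1$, we obtain
$$\mathbb E\sup_{m:\,x_m\le t}X_m^\nu\le(Ct)^\nu\qquad\text{for all }t>0 .$$
Lemma 9.1 of the Appendix then yields
$$\mathbb E\sup_m(6X_m-g_m)\le C\omega .\tag{5.10}$$

We now bound $\omega$. Fix $m$, and write $h=r+g_m$ and $D=D_m\vee D_J$. Each of $V_m$, $V_J$, $B_m$ and $B_J$ is at most $Ch$. Hence
$$D\le Ch^{1/(1+a)},\qquad \sum_{j\in I_m}w_j(1+|\theta_j|^p)\le Ch .\tag{5.11}$$
Since $2\beta\ge1$,
$$\sum_{j\in I_m}w_j^2(1+|\theta_j|^p)^{2\beta}\le\Big(\max_{j\le D}w_j\Big)^{2-2\beta}\Big(\sum_{j\in I_m}w_j(1+|\theta_j|^p)\Big)^{2\beta}\le Ch^{2\alpha}.$$
When $p$ is not an even integer, the extra term in $v_j$ contributes $\sum_{j\le D}w_j^2j^{1/2}\le CD^{2a+2\beta}\le Ch^{2\alpha}$. Thus, in all cases,
$$x_m\le C(r+g_m)^\alpha .$$
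If $g_m\le r$, the ratio in (4.6) is at most $x_m\le Cr^\alpha$. If $g_m>r$, it is at most $x_m^{1+b}g_m^{-b}\le C$, because $\alpha(1+b)=b$. Since $r\ge c$, we conclude that
$$\omega\le Cr^\alpha\le C\rho(r).\tag{5.12}$$

### 5.3 Control of the bias of the criterion

For even $p$, $\Delta_m=0$. Otherwise, by (5.11),
$$\Delta_m\le C\sum_{j\le Ch^{1/(1+a)}}j^a(1+\log j)^{-p/2}\le C\rho(r+g_m)\le C\rho(r)+C\rho(g_m).$$
The last step holds because $\rho(x)/x$ is nonincreasing. As $\rho(g)=o(g)$, the function $3C\rho(g)-g/2$ is bounded above on $[0,\infty)$. Therefore
$$\sup_m(3\Delta_m-g_m/2)\le C\rho(r).$$
Since $\Omega\le\frac12\sup_m(6X_m-g_m)+\sup_m(3\Delta_m-g_m/2)$, this bound, (5.10) and (5.12) prove (5.7).

### 5.4 Completing the proofs

Applying (5.8) to $\hat m$ gives $g_{\hat m}\le\Omega/2$, so that
$$\gamma\mu V_{\hat m}\le(1\vee\gamma)r+\Omega/2 .$$
By (5.7), $\mathbb EV_{\hat m}\le Cr$, and we may take $C\ge1$. Since $\kappa$ is concave, nondecreasing and nonnegative, $\mathbb E\eta\le\kappa(Cr)\le C\kappa(r)$. Theorem 4.1 now follows from (5.7) and (5.9).

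Under the assumptions of Theorem 4.2, we may take $\eta=0$, and $\mathbb E\Omega\le C\omega$ by (5.10). So $\mathbb EL_{\hat J}\le r+C\omega$. Moreover $L_J-L_m\le X_m-g_m\le\Omega$ for all $m$, which gives $r=\mathbb EL_J\le\mathbb E[\inf_mL_m]+C\omega$. Together with (5.12), this proves Theorem 4.2. ∎

## 6 Proof of Theorem 4.3

### 6.1 Control of the pilot statistic

Let $\Xi=\sup_j(|Z_j|-\lambda(j))_+$. For $x\ge1$,
$$\mathbb P[\Xi>x]\le e^{-x^2/2}\sum_{j\ge1}j^{-1}e^{-\lambda(j)}\le Ce^{-x^2/2},$$
so $\mathbb E\Xi\le C$. Let $u=\min_k(\Lambda_k\vee B_k)$, and in this section let $J$ denote an index attaining this minimum. The classical bound $\mathbb EZ_n^*\ge\lambda(n)-C$ gives
$$u\le r+C .\tag{6.13}$$

Taking $k=J$ in the definition of $\hat u$ shows that
$$0\le\hat u\le u+\Xi .\tag{6.14}$$
The minimum defining $\hat u$ is attained at some $\hat k$, because $\Lambda_k\to\infty$ when $\mathcal M$ is infinite. As $\Lambda_{\hat k}\le\hat u\le U\hat u$, the index $\hat J$ exists and $\hat J\ge\hat k$.

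The variable $\hat u$ is a 1-Lipschitz function of $(Z_j)$ for the supremum norm, hence also for the Euclidean norm. The same is true of $\mathbb E[\hat u\mid Z_1,\dots,Z_n]$, whose variance is therefore at most 1 by the Gaussian Poincaré inequality. Letting $n\to\infty$ gives $\operatorname{Var}\hat u\le1$.

We claim that
$$\Theta=(B_{\hat k}-\hat u-u)_+\quad\text{satisfies}\quad\mathbb E\Theta\le5 .\tag{6.15}$$
Write $\bar u=\mathbb E\hat u$, fix $x>0$, and consider the event $\{B_{\hat k}>\bar u+u+2x\}$. If it is nonempty, let $j$ be the last index with $|\theta_j|>\bar u+u+2x$. This index is not random, and $j\le D_J$ because $B_J\le u$. On the event we have $D_{\hat k}<j$. Hence $\hat k<J$ and
$$|y_j|\le\varepsilon^{-1}\|\hat s_J-\hat s_{\hat k}\|_\infty\le\hat u+\Lambda_J\le\hat u+u .$$
It follows that $\hat u-\bar u+|Z_j|>2x$, so
$$\mathbb P[B_{\hat k}>\bar u+u+2x]\le\mathbb P[\hat u-\bar u>x]+\mathbb P[|Z|>x].$$
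Integrating over $x$ gives $\mathbb E(B_{\hat k}-\bar u-u)_+\le4$. Since $\mathbb E|\hat u-\bar u|\le1$, (6.15) follows.

### 6.2 Completing the proof

We always have $Z^*_{D_{\hat J}}\le U\hat u+\Xi$. If $U\hat u\ge u$, then $\hat J\ge J$ and $B_{\hat J}\le u\le U\hat u$. If $U\hat u<u$, we use $B_{\hat J}\le B_{\hat k}\le\hat u+u+\Theta$. Thus
$$L_{\hat J}\le\big[U\hat u\,\mathbb 1_{\{U\hat u\ge u\}}+(\hat u+u)\mathbb 1_{\{U\hat u<u\}}\big]+\Xi+\Theta .\tag{6.16}$$
The bracket equals $\hat uF_{u/\hat u}(U)$ if $\hat u>0$, and $u$ if $\hat u=0$. By (2.4) and (6.14), its conditional expectation given $\hat u$ is at most $A_*(\hat u\vee u)\le A_*(u+\Xi)$. The theorem follows from (6.13) and (6.15). ∎

**Remark.** The randomness can be taken from the data. The statistic $\hat u$ does not involve $y_1$. Given $\hat u$, the density of $(1+\hat u)y_1$ has total variation at most $1/(1+\hat u)$. The density of its fractional part therefore differs from 1 by at most this amount. Define $U$ by applying the quantile function of the density $A_*e^{1-t}$ to this fractional part. As $U$ ranges over $[1,\tau]$, the bracket in (6.16) varies by at most $(1+\tau)\hat u$. Its expectation thus changes by at most a constant, and Theorem 4.3 holds for a nonrandomized rule.

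## 7 Optimality

### 7.1 The remainder for finite $p$

For $s\in S_m$ we have $r\le\mu V_m$, so (4.5) bounds the excess risk over $S_m$ by $C\rho(V_m)$. This order is exact.

**Theorem 7.1** *Let $0<p<\infty$. There exist $c>0$ and $n_0$, depending only on $p$, $a$ and $\Gamma$, such that for every nested family, every $m$ with $D_m\ge n_0\vee2D_1$ and every selection rule $\hat J$,*
$$\sup_{s\in S_m}\big(\mathbb EL_{\hat J}-r\big)\ge c\,\rho(V_m).$$

**Proof.** Put $n=D_m$, so that $V_m\asymp V_m-V_1\asymp n^{1+a}$. We may assume $\hat J\le m$, since $L_k\ge L_m$ for $k>m$ when $s\in S_m$.

*The case $p=2$.* Draw $\theta_1,\dots,\theta_n$ independently from $\mathcal N(0,1)$. By symmetry, $\theta_j^2$ and $Z_j^2$ have the same conditional mean given the data. All the $L_k$ with $k\le m$ then have the same conditional mean, and the Bayes risk of every rule is $V_m$. On the other hand,
$$r\le R_1\wedge R_m=V_m-S_+,\qquad\text{where }S=\sum_{D_1<j\le n}w_j(1-\theta_j^2).$$
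We have $\mathbb ES=0$, $\mathbb ES^2\asymp n^{2a+1}$ and $\mathbb ES^4\le C(\mathbb ES^2)^2$. Hölder's inequality gives $\mathbb ES_+=\frac12\mathbb E|S|\ge cn^{a+1/2}$, which is the claim.

*Reduction for $p\ne2$.* We construct two product priors on $S_m$. Write $\mathbb P_\pm$ for the joint laws of signal and noise, and $\bar R_k^\pm=\mathbb E_\pm L_k$. The priors will have the following properties, with $\Delta\asymp\rho(V_m)$:

1. $\bar R_k^+\ge\bar R_m^++\Delta$ for all $k<m$, and $\bar R_m^-\ge\bar R_1^-+\Delta$;
2. the two laws of the data are within $0.7$ in total variation;
3. $\operatorname{Var}_\pm|\theta_j|^p\le C$ for all $j$.

By property 3 and Doob's inequality, $\mathbb E_\pm\max_{k\le m}|L_k-\bar R_k^\pm|\le Cn^{a+1/2}$. Also $\mathbb E_\pm r\le\min_{k\le m}\bar R_k^\pm$. Hence
$$\sum_\pm\mathbb E_\pm(L_{\hat J}-r)\ge\Delta\big(\mathbb P_+[\hat J<m]+\mathbb P_-[\hat J=m]\big)-Cn^{a+1/2}\ge0.3\,\Delta-Cn^{a+1/2}.$$
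For $p\neq2$ we have $n^{a+1/2}=o(\Delta)$, so this proves the theorem.

*Even $p\ge4$.* Define $t_0\asymp n^{1/p}$ by $w_nt_0^p=\mu(V_m-V_1)$. Take $\theta_n=t_0\pm1$ and all other coefficients zero. Then $\bar R_m^\pm=\mu V_m$, and for $k<m$,
$$\bar R_k^\pm\ge\bar R_1^\pm=\mu V_m+w_n\big[(t_0\pm1)^p-t_0^p\big].$$
Property 1 holds with $\Delta\asymp n^{a+1-1/p}$. The total variation distance is $\mathbb P[|Z|\le1]<0.7$, and property 3 is trivial.

*Other $p$.* Take a nonzero real even Schwartz function $h$ whose Fourier transform $\hat h$ is nonnegative and supported in $\{1\le|t|\le2\}$. All polynomial moments of $h$ vanish, so (2.3) gives
$$\int|x|^ph(x)\,dx=c_p\int_0^\infty\hat h(t)\,t^{-1-p}\,dt\ne0 .$$
Multiply $h$ by a constant so that this integral is positive and $\int|h|=2$. The positive and negative parts $\pi_\pm$ of $h$ are then probability densities with moments of all orders. Their $p$th absolute moments satisfy $e_+>e_-$.

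Let $T^2=32\log n$ and $d=\sum_{D_1<j<n}w_j$, and take $n_0$ so large that $T^{-p}e_+\le\mu$. Set $\theta_j=0$ for $j\le D_1$. For $D_1<j<n$, draw $\theta_j$ from the density $T\pi_\pm(T\,\cdot)$. Under both priors, fix $\theta_n\ge0$ by
$$w_n\theta_n^p=\mu(V_m-V_1)-dT^{-p}(e_++e_-)/2 .$$
Then $\bar R_m^\pm=\mu V_m$, and for $k<m$,
$$\bar R_k^\pm\ge\bar R_1^\pm=\mu V_m\pm\Delta,\qquad \Delta=dT^{-p}(e_+-e_-)/2\asymp\rho(V_m).$$
This gives property 1, and property 3 is clear.

For $D_1<j<n$, the two densities of $y_j$ differ by $h_T*\phi$, where $h_T=Th(T\,\cdot)$ and $\phi$ is the standard normal density. Let $\chi$ be a smooth even function equal to 0 on $[-1/2,1/2]$ and to 1 outside $(-1,1)$. Let $f_T$ have Fourier transform $e^{-t^2/2}\chi(t/T)$. Since $\hat h_T$ vanishes on $[-T,T]$, we have $h_T*\phi=h_T*f_T$. By the Cauchy–Schwarz inequality and Plancherel's identity,
$$\int|h_T*\phi|\le2\int|f_T|\le C\Big(\int|\hat f_T|^2+|\hat f_T'|^2\Big)^{1/2}\le Ce^{-T^2/16}=Cn^{-2}.$$
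Summing over $j$ bounds the total variation distance by $C/n$, which gives property 2. ∎

### 7.2 The constant for $p=\infty$

**Theorem 7.2** *Let $p=\infty$. Assume that $\mathcal M$ is infinite and that $\log D_{m+1}/\log D_m\to1$. If a selection rule satisfies $\mathbb EL_{\hat J}\le Ar$ for all $s$ with $r$ large enough, then $A\ge A_*$.*

The condition on the dimensions holds whenever $D_{m+1}/D_m$ is bounded.

**Proof.** Let $z\to\infty$, and put $n_x=\lceil\exp(x^2z^2/2)\rceil$ for $1\le x\le\tau$. Under $\mathbb P_1$, let $\theta_j=z$ for $j\le n_\tau$ and $\theta_j=0$ beyond. Under $\mathbb P_x$, for $1<x\le\tau$, raise one coefficient of this signal, chosen uniformly among the first $n_x$, by
$$h=\lambda(n_x)-\sqrt z=xz+o(z).$$

For all these signals, $r\ge z\wedge\mathbb EZ^*_{n_\tau}\to\infty$. Moreover,
$$r\le xz+o(z)\qquad\text{under }\mathbb P_x .\tag{7.17}$$
For $x=1$ this follows from $r\le R_1$. For $x>1$, take the first $m$ with $D_m\ge n_x$. The assumption on the dimensions gives $\Lambda_m=xz+o(z)$, and $R_m\le(\Lambda_m\vee z)+\mathbb E\Xi$.

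The raised coefficient is undetectable, by a standard truncation argument (see Ingster and Suslina, 2003). Under $\mathbb P_1$, the likelihood ratio of the data is $n_x^{-1}\sum_{j\le n_x}e^{hZ_j-h^2/2}$. The terms with $Z_j>\lambda(n_x)$ have total mean $\mathbb P[Z>\sqrt z]\to0$. The rest has variance at most $n_x^{-1}e^{h\lambda(n_x)-h^2/2}=e^{-z/2}$. So the total variation distance between the laws of the data under $\mathbb P_x$ and $\mathbb P_1$ tends to zero.

Put $U_z=\big((\Lambda_{\hat J}/z)\vee1\big)\wedge\tau$. Along some sequence $z\to\infty$, its law under $\mathbb P_1$ converges weakly to a probability $Q$ on $[1,\tau]$. The limit is then the same under every $\mathbb P_x$.

Since $Z_n^*/\lambda(n)\to1$ almost surely,
$$\sup_n\big[(\lambda(n)/z)\wedge\tau-Z_n^*/z\big]_+\to0\qquad\text{almost surely.}$$
If $\Lambda_{\hat J}\le z$, the coefficient of index $n_\tau$ is omitted and $L_{\hat J}\ge z$. These two facts give $L_{\hat J}/z\ge U_z-o_{\mathbb P}(1)$ under every $\mathbb P_x$.

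Now let $1<x'<x$. Under $\mathbb P_x$, the index of the raised coefficient exceeds $n_{x'}$ with probability tending to one. In that case the coefficient is omitted whenever $U_z<x'$. Hence
$$L_{\hat J}/z\ge F_{x'}(U_z)-o_{\mathbb P}(1)\qquad\text{under }\mathbb P_x .$$
The loss is nonnegative, and $F_{x'}$ is bounded and lower semicontinuous on $[1,\tau]$. Taking expectations and using (7.17), we get $\int F_{x'}\,dQ\le Ax$. Letting $x'\uparrow x$ gives
$$\int F_x\,dQ\le Ax .\tag{7.18}$$
This also holds for $x=1$, since $F_1(t)=t$ on $[1,\tau]$.

For every $t\in[1,\tau]$,
$$F_1(t)+\int_1^\tau F_x(t)e^{x-1}dx=te^{t-1}+\int_t^\tau(1+x)e^{x-1}dx=\tau e^{\tau-1}=\tau(1+\tau).$$
Integrating with respect to $Q$ and applying (7.18), we obtain
$$\tau(1+\tau)\le A\Big(1+\int_1^\tau xe^{x-1}dx\Big)=A\tau^2 .$$
Thus $A\ge1+1/\tau$. ∎

### 7.3 Rules based on the distance

With two models and deterministic calibration, the classical Lepski rule, the Goldenshluger–Lepski rule and penalized comparison to overfitting all compare $\|\hat s_2-\hat s_1\|_p$ with a threshold. No tuning of these rules can achieve (4.5).

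**Proposition 7.1** *Let $p\in(0,\infty)\setminus\{2\}$, $w_j\equiv1$, $\mathcal M=\{1,2\}$, $D_1=1$ and $D_2=n+1$. Suppose that $\hat J=2$ exactly when $N_n=n^{-1}\sum_{j=2}^{n+1}|y_j|^p$ exceeds a number $t_n$. Then $\liminf_n\sup_s\mathbb EL_{\hat J}/r>1$.*

**Proof.** We use two signals supported on the indices $2,\dots,n+1$. In the first, the $\theta_j$ are the initial terms of a fixed typical realization of an i.i.d. $\mathcal N(0,v^2)$ sequence. In the second, there is a single nonzero coefficient, equal to $v'(n\mu)^{1/p}$. By the law of large numbers, $(L_1/n,\,L_2/n,\,N_n)$ converges respectively to
$$\mu\big(v^p,\ 1,\ (1+v^2)^{p/2}\big)\qquad\text{and}\qquad\mu\big(v'^p,\ 1,\ 1+v'^p\big).$$
The normalized risks have the same limits as the losses.

Since $2^{p/2}\ne2$, we can choose $v$ and $v'$ on opposite sides of 1 so that the signal with parameter below 1 has the larger limit of $N_n$. This signal requires model 1, and the other requires model 2. If $t_n$ lies below the midpoint of the two limits, the former is given the wrong model with probability tending to one. Otherwise the latter is. In either case the risk exceeds $r$ by a fixed factor. ∎

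## 8 Conclusion

For nested projection estimators, asymptotically exact selection is possible for every finite $p$. The quadratic loss is special only in that the required statistic is the distance between estimators. The speed at which the risk ratio approaches one is polynomial for even $p$ and logarithmic otherwise. At $p=\infty$ the worst-case ratio stays at $A_*$.

For $p=2$, Theorem 7.1 and the result of Bellec and Yang (2020) separate selection from aggregation within every nested family of widely varying dimensions. This parallels the known separation for fixed dictionaries (Juditsky, Rigollet and Tsybakov, 2008).

Our proofs rely on the loss being computed coefficient by coefficient. They do not cover the norm of $\mathbb L_p([0,1])$ for $p\ne2$.

## 9 Appendix

**Proof of Lemma 2.1.** If $|f'(y)|\le C(1+|y|)^q$ with $q\geq0$, then $|f(\theta+Z)-f(\theta)|\le C|Z|(1+|\theta|+|Z|)^q$. Therefore
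$$\big(\mathbb E|f(\theta+Z)-\mathbb Ef(\theta+Z)|^\nu\big)^{1/\nu}\le C(p,\nu)(1+|\theta|)^q .\tag{9.19}$$
Taking $f=H_p$ and $q=p-1$ settles the even case.

Suppose now that $p$ is not an even integer. By the generating function of the Hermite polynomials, $P(\cdot,y)$ is the Taylor polynomial of order $2l+1$ of the even function $F(\cdot,y)$. Hence $|F-P|\le C[t(1+|y|)]^{2l+2}$ for $0\le t\le1$, which justifies taking expectations under the integral defining $\psi_j$. Since $\mathbb EF(t,\theta+Z)=\cos(t\theta)$, formula (2.3) gives
$$\big|\mathbb E\psi_j(\theta+Z)-|\theta|^p\big|=\Big|c_p\int_{T_j}^\infty\cos(t\theta)\frac{dt}{t^{1+p}}\Big|\le CT_j^{-p}.$$
This is the first bound.

For the second, note that $|\psi_j-\psi_1|\le Ce^{T_j^2/2}\le Cj^{1/4}$. By (9.19), it suffices to prove $|\psi_1'(y)|\le C(1+|y|)^q$. As $T_1=1$, the function $\psi_1$ is the sum of $c_p\int_0^1(F-P)\,t^{-1-p}\,dt$ and a polynomial of degree at most $2l<q$.

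The function $f(t)=e^{t^2/2}\sin(ty)$ is odd, and $|f^{(i)}(t)|\le C(1+|y|)^i$ on $[0,1]$ for $i\le 2l+1$. Its Taylor polynomials of orders $2l-1$ and $2l$ coincide, both being zero when $l=0$. The derivative $\partial_y(F-P)$ is $-t$ times the corresponding remainder. Consequently,
$$|\partial_y(F-P)(t,y)|\le Ct\,[t(1+|y|)]^i\qquad\text{for }i=2l\text{ and }i=2l+1 .$$
The same bound then holds with the intermediate exponent $q=l+p/2$. Since $q-p>-1$, the integral $\int_0^1t^{q-p}\,dt$ is finite, and the bound on $\psi_1'$ follows. ∎

**Lemma 9.1** *Let $(X_m)$ be a countable family of nonnegative random variables. Let $x_m>0$, $g_m\ge0$, $b>0$ and $\nu=2b+1$. Assume that $\mathbb E\sup_{m:\,x_m\le t}X_m^\nu\le(At)^\nu$ for all $t>0$, and that $\omega=\sup_mx_m^{1+b}(x_m+g_m)^{-b}$ is finite. Then*
$$\mathbb E\sup_m(X_m-g_m)_+\le C(A,b)\,\omega .$$

**Proof.** The indices with $x_m\le2\omega$ contribute at most $2A\omega$. Let $i\ge1$, and consider those with $2^i\omega<x_m\le2^{i+1}\omega$. The definition of $\omega$ gives $x_m+g_m\ge2^{i/b}x_m$, so that
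$$g_m\ge(1-2^{-1/b})\,2^{i(1+1/b)}\omega .$$
Since $(X-g)_+\le X^\nu g^{1-\nu}$, these indices contribute at most
$$\frac{(A2^{i+1}\omega)^{2b+1}}{\big[(1-2^{-1/b})\,2^{i(1+1/b)}\omega\big]^{2b}}=C(A,b)\,2^{-i}\omega .$$
Summing over $i$ completes the proof. ∎
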